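# Exact Convergence of Rational Learning Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Lehrer (1993) proved that rational learners come to play approximate equilibria of a repeated game. Levy (2015) gave an example in which play does not approach, in total variation, the play of exact Nash equilibria. We ask in which games it must. For myopic players we give a necessary and sufficient condition that an algorithm can check. For every rational discount factor in $(0,1)$, with the number of players unrestricted, we show that no algorithm answers the question. Our games are of two extreme kinds. In the first, every learning process converges exactly. In the second, some learning process reaches $\varepsilon$-equilibrium in expected time $O(1/\varepsilon)$, yet approaches exact equilibrium play at no computable rate, even over finite horizons. For a countable dense set of discount factors near 1, both kinds of behaviour survive all small perturbations of the payoffs.

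## 1 Introduction

Rational learning is meant to explain why players who begin with wrong beliefs should end up in Nash equilibrium. [Kalai and Lehrer (1993)] showed that if players optimise, and the true play is absolutely continuous with respect to their beliefs, then play eventually resembles an $\varepsilon$-equilibrium of the repeated game. They asked whether $\varepsilon$-equilibrium could be replaced by equilibrium. [Levy (2015)] showed that in one finely tuned game it cannot, and asked whether it can in generic games.

That example leaves two hopes. One is to identify the games in which exact convergence holds, at least up to a negligible set. The other is to settle for less. Levy's learners differ from equilibrium through a slow accumulation of small errors. Over a fixed horizon, play always approaches exact equilibrium play (see [Jordan (1995)] and [Sandroni (1998)] for results of this type), and one might hope to bound how long this takes.

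This paper shows that both hopes fail once players care about the future. For each discount factor in $(0,1)$ and each Turing machine we construct a finite game with many players. If the machine halts, rational learning always converges exactly. If it does not, some learning process keeps producing finite strings of actions that no equilibrium ever produces, and its finite-horizon convergence has no computable rate. For a dense set of discount factors near 1, each conclusion holds on an open set of games. At those discount factors Levy's genericity question has a negative answer, and every effective algebraic criterion for exact convergence is wrong on some open set. For myopic players, by contrast, we give a complete algebraic criterion.

Earlier limitations of rational learning, such as [Nachbar (1997)] and [Foster and Young (2001)], concern whether accurate prediction is possible; see also [Norman (2022)]. Here beliefs contain a grain of truth, and the speed of reaching approximate equilibrium, studied by [Sandroni and Smorodinsky (1999)], is not the obstacle. Noncomputability is known for best replies in repeated games [Nachbar and Zame (1996)], and for the replicator dynamics [Andrade et al. (2022)], [Hirota (2026)].

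The closest technique is that of [Ummels and Wojtczak (2011)]. They simulate machines by equilibria of undiscounted games on graphs, using extra players whose outside options enforce constraints. We use such players too. We also use the jointly controlled lotteries of [Aumann and Maschler (1995)], and intertemporal compensation in the spirit of [Fudenberg and Maskin (1991)]. Computing with sums and equality tests on digit strings is an idea of [Jeż and Okhotin (2010)].

Section 2 states the results, and Section 3 outlines the construction. Sections 4 and 5 define the games, whose equilibria are studied in Section 6. Sections 7 and 8 prove the two halves of the main theorem. Section 9 treats myopic players. Appendix A contains a probabilistic lemma, and Appendix B the proofs deferred from Section 6.

## 2 The Model and the Results

A finite game $G$ with payoffs $(r^i)$ is repeated with perfect monitoring and no public randomisation. Player $i$ maximises the expectation of $\sum_{t\ge0}\beta^tr^i(a_t)$, where $0<\beta<1$. A profile $\sigma$ of behavioural strategies induces a distribution $P_\sigma$ on plays. *Equilibrium* means Nash equilibrium of the repeated game, and $\mathcal E$ is the set of distributions induced by equilibria.

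Write $\|P-P'\|=\sup_B|P(B)-P'(B)|$, and $\|P-P'\|_T$ for the same distance over the first $T$ periods. The metric
$$d(P,P')=\sum_{T\ge1}2^{-T}\|P-P'\|_T$$
describes convergence over finite horizons.

**Definition 2.1.** A *learning profile* consists of a profile $\sigma$ and, for each player $i$, a believed profile $\tilde\sigma_i$ with $i$-th component $\sigma^i$, such that $\sigma^i$ is a best reply to $\tilde\sigma_i$ and $P_\sigma\ll P_{\tilde\sigma_i}$. It has a *grain of truth* if $P_{\tilde\sigma_i}\ge\lambda P_\sigma$ for all $i$ and some $\lambda>0$.

Let $P_t$ be the true distribution of play from date $t$ on, given the past. The game has *exact convergence* if $\inf_{P\in\mathcal E}\|P_t-P\|\to0$ a.s. for every learning profile.

**Theorem 2.2** ([Blackwell and Dubins (1962)], [Kalai and Lehrer (1993)]). *For every learning profile, the following hold a.s. The total variation distance between $P_t$ and each player's conditional belief tends to $0$. For every $\varepsilon>0$ and all large $t$, $P_t$ is within $\varepsilon$ in total variation of the play of some $\varepsilon$-equilibrium.*

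The strategy spaces are compact and payoffs are continuous. It follows that in every game
$$d(P_t,\mathcal E)\to0\quad\text{a.s.}\tag{2.1}$$
So $\mathcal N(k)=\#\{t:d(P_t,\mathcal E)\ge1/k\}$ is a.s. finite.

Enumerate the Turing machines $\mathsf M_1,\mathsf M_2,\dots$ effectively, in order of size, each started on a blank tape. Distances between games are taken in the supremum norm on payoffs.

**Theorem 2.3.** *There are $\beta_0<1$ and a dense set $\mathcal B\subset(\beta_0,1)$ of algebraic numbers with the following property. For every $\beta\in(0,1)$ and $m\ge1$ there are a finite game $G_m$ and a radius $\rho_m\ge0$, positive if $\beta\in\mathcal B$, such that for every game $G$ within $\rho_m$ of $G_m$:*

1. *If $\mathsf M_m$ halts, $G$ has exact convergence.*
2. *If $\mathsf M_m$ does not halt, $G$ has a learning profile with a grain of truth for which:*
   - *(a) Play a.s. contains infinitely many finite strings of consecutive action profiles that no equilibrium produces, at any date, with positive probability. Every $P_t$ is singular to every element of $\mathcal E$.*
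   - *(b) A.s., $\mathcal N(k)$ eventually exceeds every computable function of $k$.*
   - *(c) The last date at which the continuation of $\sigma$ is not an $\varepsilon$-equilibrium has expectation $O(1/\varepsilon)$.*

*For fixed algebraic $\beta$, the radius $\rho_m$ and the payoffs of $G_m$ lie in $\mathbb Q(\beta)$ and are computable from $m$.*

An *algebraic criterion* is an algorithm which, given the numbers of players and actions, returns a first-order formula over the reals whose free variables are the payoffs.

**Corollary 2.4.** *For rational $\beta\in(0,1)$, it is undecidable whether a game with rational payoffs has exact convergence. For $\beta\in\mathcal B$, exact convergence fails on a nonempty open set of games, and every algebraic criterion for it is wrong throughout some nonempty open set of games.*

*Proof.* Only the last claim needs an argument. Suppose a criterion is wrong throughout no such set. In the ball around $G_m$, the set of games it accepts is dense if $\mathsf M_m$ halts. Otherwise that set has empty interior and, being semialgebraic, is nowhere dense. Density is decidable by [Tarski (1951)], so halting would be decidable. □

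The theorem has three restrictions. The number of players grows with $m$. The equilibria use threats that are not credible, so nothing is claimed about subgame perfection. Robustness to perturbations is proved only for $\beta\in\mathcal B$.

## 3 Informal Overview

- Players 1 and 2 carry out a finite program. The other players force them to follow it.
- The state of the program must not affect their payoffs, even after a perturbation. Suppose, for illustration, that $1=\beta+\beta^2$. Then the strings $(a,b,b)$ and $(b,a,a)$ are worth the same in *every* game. The choice between them is free, yet it shows in the continuation play for two periods. Such *swaps* serve as memory.
- A machine configuration is stored in the digits of Player 1's continuation payoff. He must be indifferent between printing these digits and entering a lottery between the next configuration and a record of the update. Exact indifference forces every digit to be right, and halting configurations may not be printed.
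- Learners can escape a halting configuration by changing one remote digit. A tiny error in their beliefs covers the difference.
- Every computation runs $\mathsf M_m$ together with a machine chosen by the players. If $\mathsf M_m$ halts, no equilibrium can start a computation, and learning settles into pure play. Otherwise learners can keep choosing machines that halt only after an enormous time.

## 4 The Program

### 4.1 The machine

Let $\psi(n)\ge1$ be the running time of $\mathsf M_n$, if it halts. Fix a machine $\mathsf T$ with cells $1,2,\dots$, whose head starts in cell 1. Cell $j$ initially holds a symbol $\xi_j$, consisting of a *bell bit* and a *free bit*. The bell bits will equal 1 exactly once every $m$ cells.

The machine $\mathsf T$ reads $m$ from the first two bells and simulates $\mathsf M_m$. In parallel, if the free bits begin with $0^n1$ for some $n\ge1$, it simulates $\mathsf M_n$. It halts if and only if one of the simulations halts. Before halting on account of $\mathsf M_n$, it moves to a cell numbered at least
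$$\kappa(n)=n+\psi(n).$$

A *letter* records the content of a cell and, if the head is there, its state. It is a *halting letter* if that state is the halting state. Let $\Sigma$ be the set of letters. For a finite or infinite word $c$, put $c_j=\bot$ at positions outside the word.

Let $c^0$ be the empty word, and let $c^t$ consist of the first $t$ letters after $t-1$ moves. Then $c^{t+1}=F_{\xi_{t+1}}(c^t)$. Here $F_\xi(c)$ is one letter longer than $c$, and its $j$-th letter is a fixed function of $(\xi,c_{j-1},c_j,c_{j+1})$. Extend this function to all arguments so that nonempty words without a head go to words without a head.

### 4.2 States and outputs

The program runs in *blocks*, each made of a *fork step* and then a *coin step*. In a fork step Player 1 picks a sign. In a coin step Players 1 and 2 each pick a sign, and the product $\tau$ is the *coin*. The bell bit of a block is 1 in every $m$-th block.

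The *output* of a block is the vector consisting of $\tau$ and $J=4|\Sigma|$ *digits* in $\{-1,0,1\}$. The digits are indexed by $\{0,1\}\times\{+,-\}\times\Sigma$. Write $e(p,\tau,a)$ for the unit vectors, and put $e(p,\tau,\bot)=0$.

States are either *active* or *printing*. In a block begun in an active state, all signs are fair and independent and all digits are 0. The next state is as follows, where $p\in\{0,1\}$.

| State | Fork $+$ | Fork $-$ |
|---|---|---|
| Start | Start | $\mathrm{Main}_1$ if $\tau=+$; $\mathrm{Check}_{0,\xi}$ if $\tau=-$ |
| $\mathrm{Main}_p$ | copy printer $(p,\tau)$ | $\mathrm{Main}_{1-p}$ if $\tau=+$; $\mathrm{Check}_{p,\xi}$ if $\tau=-$ |
| $\mathrm{Check}_{p,\xi}$ | update printer $(p,\xi,\tau)$ | update printer $(p,\xi,\tau)$ |

Start and Main states carry a free bit, chosen arbitrarily on entry. The symbol $\xi$ consists of this bit and the current bell bit. We assign $p=0$ to Start.

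In a printer with sign $\tau$, Player 1 always picks $+$ and Player 2 picks $\tau$. The printer chooses a finite or infinite word $c$, letter by letter. **A copy printer may not choose a halting letter.** In their $j$-th blocks, copy and update printers respectively output
$$X^\tau_p(c)_j=\big(\tau,\ e(p,\tau,c_{j-1})\big),\qquad 1\le j\le|c|+1,$$
$$Y^\tau_{p,\xi}(c)_j=\big(\tau,\ e(p,+,c_j)+e(p,-,c_j)-e(1-p,\tau,F_\xi(c)_{j-1})\big),\qquad 1\le j\le|c|+2.$$
A printer that finishes returns to Start. We extend finite output sequences by zeros.

For $\gamma\in(0,1)$ and a linear function $\ell$ on outputs, define
$$\langle x\rangle=\sum_{j\ge1}\gamma^{j-1}\ell(x_j),\qquad V_p(c)=\frac\gamma2\sum_{\tau=\pm}\langle X^\tau_p(c)\rangle .$$
Then $V_p(\emptyset)=0$ and
$$V_p(c)=\frac{\gamma^2}4\sum_{\tau=\pm}\Big(\langle X^\tau_{1-p}(F_\xi(c))\rangle+\langle Y^\tau_{p,\xi}(c)\rangle\Big).\tag{4.1}$$
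Indeed, both sides equal $\frac12\sum_j\gamma^{j+1}\ell\big(0,e(p,+,c_j)+e(p,-,c_j)\big)$.

Printers need only finitely many states. We insert an intermediate state after each fork, called printing if its predecessor is. Each state also records the digits of the step in which it is chosen, these being 0 in a fork step. Code the states by strings of $N$ signs. Neither $N$ nor $J$ depends on $m$ or $\beta$.

### 4.3 The timetable

There are $K=1+2N+J$ *tracks*. In order, they are a talk track, $N$ tracks of *first memory*, $N$ tracks of *second memory*, and $J$ data tracks. A *round* has one *working period* for each track, and each working period is followed by a *tick*. Put $\theta=\beta^{2K}$.

Choose $L\ge3$, a set $S\subseteq\{1,\dots,L\}$ containing $L$, and $\chi>0$ such that
$$\chi\sum_{l\in S}\theta^l=1,\qquad \sum_{l'\in S,\ l'>l}\theta^{l'}<\theta^l\ \ (l\in S),\qquad \delta:=\theta^{L+1}<\min\{100^{-J-1},1-\beta\}.\tag{4.2}$$
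This is always possible with $S=\{L\}$.

Let $\beta_0=2^{-1/(2K)}$, and let $\mathcal B$ be the set of $\beta\in(\beta_0,1)$ for which (4.2) can be met with $\chi=1$. For these $\beta$ we take $\chi=1$. By [Parry (1960)], the bases $1/\theta\in(1,2)$ in which the greedy expansion of 1 is finite are dense. Such an expansion satisfies the first two conditions with $\chi=1$. Only finitely many have a given length, so every interval contains some that satisfy the third. Thus $\mathcal B$ is dense in $(\beta_0,1)$, and its elements are algebraic.

A step consists of rounds $0,\dots,L$, so the discount factor per block is $\gamma=\delta^2$. A *cycle* consists of $m$ blocks. Number its working periods $z=0,\dots,Z-1$, modulo $Z$. Working period $z$ is followed by tick $z$.

A *swap* is opened by playing a sign on a track. It is closed by playing the opposite sign on that track $l$ rounds later, for every $l\in S$. It is *open* after its opening period, up to and including its last closing period.

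A step from state $q$ begins with open swaps in the second memory that spell the code of $q$. Their last closing periods fall in round 1. The step proceeds as follows.

1. In round 0, the signs of the fork or coin are played on the talk track. Each opens a swap for the player concerned. We call this period the *talk opening*.
2. Also in round 0, the first memory opens swaps spelling a permitted successor $q'$.
3. In round 2, the second memory opens swaps spelling $q'$.
4. Each data track plays one sign in round 0 and a second sign in its closing rounds $l\in S$. The pair is $(+,+)$, $(+,-)$ or $(-,-)$ according as its digit in $q'$ is $1$, $0$ or $-1$.

All swaps are closed as required, and the remaining working periods are idle. What is permitted in a period depends only on its position in the cycle and on the signs of the open swaps.

## 5 The Stage Game

### 5.1 Players 1 and 2

The action sets of Players 1 and 2 are partitioned into matching pieces. The product of two matching pieces is a *mode*. The modes are:

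- a $2\times1$ fork mode and a $2\times2$ coin mode;
- two $1\times1$ modes, labelled $+$ and $-$, for each memory or data track;
- a $1\times1$ idle mode, and a $1\times1$ mode for each of the $Z$ ticks.

Let $\Omega$ be the set of action pairs, or *outcomes*. An outcome lying in no mode is a *mismatch*.

For $i=1,2$, let $s^i:\Omega\to\mathbb R$ give Player $i$'s sign in the talk modes, and 0 wherever he picks no sign. Each memory track likewise has a *sign function*, equal to $\pm1$ on its two modes and 0 elsewhere.

Let $\varphi=s^1s^2$ on the talk modes. On the modes of data track $j$, let $\varphi=\pm\frac12 100^{-j}\beta^{-t_j}$, where $t_j$ is the number of periods from the start of a round to that track. Put $\varphi=0$ elsewhere.

If $\beta\notin\mathcal B$, each talk, memory and data mode has a duplicate, used in closing periods, on which $\varphi$ and the sign functions are multiplied by $\chi$. If $\beta\in\mathcal B$, the same modes serve for opening and closing.

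Let $R_0=\max|\varphi|/(1-\beta)$. Choose $Q$ so that
$$Q\chi\Big(1-\sum_{l'\in S,\ l'>l}\theta^{l'-l}\Big)\ge R_0+1\ \ (l\in S),\qquad Q\chi\theta^L\ge3R_0+3.\tag{5.1}$$
On modes other than ticks, put $u^i=Qs^i+\varphi$. Let $R$ bound $|u^i|/(1-\beta)$ on these modes. At tick $z$, put $u^i=\Lambda_z-\beta^2\Lambda_{z+1}$, where $\Lambda_Z=\Lambda_0$ and
$$\Lambda_z=\frac{(Z+1)\Gamma+3R+2}{1-\beta}+z\Gamma\quad(0\le z<Z),\qquad \Gamma=\frac{4R+2}\beta.$$

### 5.2 The rules

At a history, let $\pi\in\Delta(\Omega)$ be the distribution of the current outcome. Let $\mu(o)$ be the expected discounted number of occurrences of $o$, from the current period on. The *balance* of a sign function $s$ is $s\cdot\mu$.

Under the program, a complete swap contributes 0 to its balance, by (4.2). So a balance is 0 if the corresponding swap is not open. Otherwise it is minus the opening sign, times a positive number depending only on the track and the position in the cycle. The balance vectors at working period $z$ are therefore vertices of a fixed box.

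Let $\mathcal L_z$ be the finite set of pairs (balance vector, $\pi$) that the program can produce at working period $z$, from any state. Let $\nu=1/(1-\beta^{2Z})$, so that $\beta\nu<1$ by (4.2). Play that follows the program satisfies:

- **(R1)** $\mu(\text{mismatches})=0$, $\mu(\Omega)=1/(1-\beta)$, $\mu(\text{ticks})\ge\beta$, and $\mu(\text{tick }z)\le\nu$ for all $z$.
- **(R2)** At tick $z$, $\mu(\text{tick }z+j)=\nu\beta^{2j}$ for $0\le j<Z$.
- **(R3)** At working period $z$, the pair (balance vector, $\pi$) lies in the convex hull of $\mathcal L_z$.

Write these conditions as finitely many linear inequalities. Relax each inequality of (R2) by $C(1-\pi(\text{tick }z))$, and each inequality of (R3) by
$$C\big(\beta\nu-\mu(\text{tick }z)+\nu\,\pi(\text{ticks})\big).$$
Under the program, each relaxation vanishes at the intended period and is at least a fixed positive multiple of $C$ at all others. For large $C$, the relaxed inequalities therefore hold in every period. We call them, together with (R1), the *rules*. Each has the form $f\cdot\mu\ge g\cdot\pi$, since $\pi(\Omega)=1$.

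### 5.3 The other players

For each rule $(f,g)$ there is a *referee*, who may *pass* or *object*. There is also an *enforcer*, who may *rest*, *punish*, or make one of four *transfers*. He receives 0 if he rests and $-1$ otherwise. If he punishes, everyone else receives $-D$. If he rests and the outcome is $o$, payoffs are:

| | Nobody objects | Somebody objects |
|---|---|---|
| Player $i=1,2$ | $u^i(o)$, or $-W$ at a mismatch | 0 for a fixed default action, $-H$ otherwise |
| Referee $(f,g)$ | $f(o)$ | $-H$ if she passes; $M+g(o)-\eta$ if she alone objects; 0 if she objects with others |

A transfer is like resting, except that it adds $+1$ or $-1$ to the payoff of Player 1 or of Player 2. This is the game $G_m$.

The constants are chosen in the following order.

1. $U\ge2+\max|u^i|$ and $R_1\ge1+\max(|f|,|g|)$.
2. $W=4U/(1-\beta)+4$.
3. $D>W+1$ is large, and $M=\beta D/(1-\beta)$.
4. $\eta>0$ is small.
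5. $H$ is large.
6. $\rho_m\le\eta(1-\beta)/4$ is small and positive if $\beta\in\mathcal B$, and is 0 otherwise.

Constants implicit in $O(\eta)$ depend only on data fixed before $\eta$. Every requirement below of the form "large" or "small" comes from explicit inequalities and linear algebra on these finite data. This gives the computability claim of Theorem 2.3.

Let $\omega$ be the profile in which all referees object, Players 1 and 2 take their default actions, and the enforcer rests. It is a strict equilibrium of the stage game.

## 6 The Repeated Game

Fix $G$ within $\rho_m$ of $G_m$. Histories are assumed to have positive probability unless deviations are being discussed.

### 6.1 Equilibria follow the program

Call a profile a *near equilibrium* if the following hold at each history, for each player, with the payoffs of $G_m$. Here $v$ denotes his continuation payoff.

- **(N1)** Each action he uses gives him a conditional payoff within $\eta$ of $v$.
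- **(N2)** The expected stage payoff of any action is at most $v+M+\eta$. For the enforcer it is at most $v+\eta$.

The enforcer can guarantee 0 per period, and everyone else can guarantee $-D$. Hence every equilibrium of $G$ satisfies both conditions, even with tolerance $\eta/2$.

From now on, $\mu$ counts only periods in which nobody objects.

**Lemma 6.1.** *At each history of a near equilibrium, either $\omega$ is played surely, or the history is* quiet*: the enforcer rests, all referees pass, $\pi$ is supported in one mode, and every rule holds up to $3\eta$.*

Consider the part of a step running from the tick before round 2 to the end of the step. A history *displays* $q$ if it ends with such a stretch, in which the enforcer rests, the referees pass, the ticks are in their places, and the second memory opens with the code of $q$.

**Proposition 6.2.** *In a near equilibrium:*

1. *After any tick, with probability at least $1/2$, some state is displayed within two steps.*
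2. *After a history displaying $q$, the next step follows the program from $q$, except that the probabilities at the talk opening may be off by $O(\eta)$. Their support is exactly the prescribed one, and all other periods of the step are played purely.*

Both results are proved in Appendix B. For a converse, define a *plan* to be a way for Players 1 and 2 to follow the program, with the referees passing, which ignores the enforcer's actions.

**Lemma 6.3.** *Fix a plan. Suppose the enforcer rests or makes transfers while it is followed, and punishes forever once anyone departs from it. If Players 1 and 2 are always indifferent in $G$ among their prescribed actions, then everyone other than the enforcer is best-replying in $G$.*

*Proof.* In $G_m$, a referee gets $f\cdot\mu\ge g\cdot\pi$ by conforming, and $(M+g\cdot\pi-\eta)-M$ by objecting. Player 1 or 2 gets at least $-U/(1-\beta)$ by conforming, and at most $U-M$ by departing. For large $M$ both comparisons are strict, and they remain so in $G$. Changes within the prescribed supports gain nothing, by indifference and discounting. □

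In particular, an infinite run of a printer is an equilibrium path.

### 6.2 Equilibria compute

Write $r$ for the payoff in $G$ of Player $i\in\{1,2\}$ when the referees pass and the enforcer rests. By (4.2), the following are exact values, discounted to the opening period.

- A fork or memory swap is worth $r(+)+r(-)$, whichever sign opens it.
- The talk track of a coin step is worth $r(+,+)+r(-,-)$ if $\tau=+$, and $r(+,-)+r(-,+)$ if $\tau=-$.
- A data track is worth $2r(+)$, $r(+)+r(-)$ or $2r(-)$, which is affine in its digit.

For $\beta\in\mathcal B$ these statements hold whatever the perturbation.

So under the program, apart from terms unaffected by present and future choices, Player $i$ receives $\ell^i(x)$ for a block with output $x$. Here $\ell^i$ is linear, and payoffs are discounted to the block's coin opening. In $G_m$ its coefficients are $2,100^{-1},\dots,100^{-J}$. We take $\rho_m$ so small that in $G$ each coefficient changes by less than one percent, and
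$$|\ell^i(y)|\ge\tfrac12 100^{-J}\quad\text{for all nonzero }y\in\mathbb Z^{1+J}\text{ with }\|y\|_\infty\le32.\tag{6.1}$$

Fix an equilibrium of $G$, and put $\ell=\ell^1$. At a history that displays a state and begins a block, let $V$ be the expectation of $\langle x\rangle$, where $x$ is the sequence of all future outputs. Then $|V|\le3$. In an active state, Player 1's indifference implies that conditioning on either fork sign leaves $V$ unchanged.

Condition on a fork sign, and let $V_{ab}$ be the value in the next block after coin signs $(a,b)$. Put $\Delta_a=2a\,\ell(1,0)+\gamma(V_{a+}-V_{a-})$. If Player 2 picks $+$ with probability $y$, Player 1's indifference gives
$$V=\tfrac\gamma2(V_{a+}+V_{a-})+(y-\tfrac12)\Delta_a\qquad(a=\pm).$$
Since $\Delta_+>0>\Delta_-$, eliminating $y$ yields
$$V=\gamma\sum_{a=\pm}\lambda_a\frac{V_{a+}+V_{a-}}2,\qquad \lambda_a=\frac{|\Delta_{-a}|}{|\Delta_+|+|\Delta_-|},\qquad |\lambda_a-\tfrac12|\le\gamma.\tag{6.2}$$
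Each value of the coin has total weight exactly $1/2$ in this average.

Apply (6.2) at Start, after fork sign $+$. The supremum of $|V|$ over Start histories is at most $\gamma$ times itself, so $V=0$ at Start. A printer plays purely until it returns to Start. Hence its value is exactly $\langle x\rangle$, where $x$ is its own output sequence.

Say that a Start or $\mathrm{Main}_p$ history *holds* the finite word $c$ if $V=V_p(c)$. Every Start history holds the empty word.

**Proposition 6.4.** *Suppose a Start or Main history with symbol $\xi$ holds $c$. Then $F_\xi(c)$ has no halting letter, and both Main histories that follow one block later hold $F_\xi(c)$.*

*Proof.* Apply (6.2) after fork sign $-$. This gives two Main and two Check histories. Apply it again at each of these, after fork sign $+$. We obtain
$$V_p(c)=\gamma^2\sum_{k=1}^{16}w_k\langle x^k\rangle,\qquad |w_k-\tfrac1{16}|\le\tfrac\gamma2,$$
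where the $x^k$ are output sequences of printers. These fall into four classes, copy or update with sign $+$ or $-$. Each class has total weight exactly $1/4$.

Let $\bar x^k$ be $X^\tau_{1-p}(F_\xi(c))$ or $Y^\tau_{p,\xi}(c)$, according to the class of $k$. By (4.1),
$$\sum_kw_k\langle x^k-\bar x^k\rangle=0.$$
Suppose some $x^k$ differs from $\bar x^k$, and let $j$ be the first index at which any of them does. Put $y=\sum_k(x^k_j-\bar x^k_j)$. Every term satisfies $|\ell(x^k_t-\bar x^k_t)|\le5$. Dividing the last equation by $\gamma^{j-1}$ therefore gives
$$\frac{|\ell(y)|}{16}\le40\gamma+\frac{5\gamma}{1-\gamma}.$$
By (4.2) and (6.1), $y=0$.

Only update printers contribute to the coordinates $(p,+,\cdot)$. Each contributes the unit vector of its $j$-th letter, or zero for $\bot$. So each has $c_j$ as its $j$-th letter, and by the choice of $j$ its earlier letters also agree with $c$. These letters determine its $j$-th output, which thus equals $\bar x^k_j$.

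The coordinates $(1-p,\tau,\cdot)$ of $y$ now involve only the copy printers of sign $\tau$. By the same reasoning, each has $F_\xi(c)_{j-1}$ as its letter in position $j-1$. So its $j$-th output also equals $\bar x^k_j$. This contradicts the choice of $j$.

Hence all eight copy printers choose $F_\xi(c)$, which therefore has no halting letter. The second claim follows from (6.2). □

An *$n$-string* is a string of action profiles that displays Start and then follows the program through $n$ consecutive transitions to Main states, the $n+1$ free bits being $0^n1$.

**Corollary 6.5.** *If $\mathsf M_m$ halts, no equilibrium of $G$ ever displays Start. If $\mathsf M_n$ halts, no equilibrium of $G$ ever produces an $n$-string.*

*Proof.* From the Start history in question, follow Main states forever, beginning with those of the $n$-string in the second case. All these histories have positive probability, by Proposition 6.2. By Proposition 6.4 they hold the successive configurations of $\mathsf T$, and none has a halting letter. But $\mathsf T$ halts on the symbols supplied. □

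## 7 The Strategies and Beliefs

We prove part 2 of Theorem 2.3. Assume $\mathsf M_m$ does not halt. List the $n$ for which $\mathsf M_n$ halts in nondecreasing order of $\kappa(n)$, entering each one $\psi(n)$ times. The list is infinite and computable. At most $k^2$ entries have $\kappa(n)=k$.

**The plan.** Play begins at Start. Each active state carries a word $c$, which is empty at Start. Check states and printers inherit the current word. A new Main state receives $F_\xi(c)$, except that if this word has a halting letter, the head is *erased* from it.

An *attempt* lasts from one visit to Start until the next. It uses the free bits $0^n100\ldots$, where $n$ is the first remaining entry of the list. It *succeeds* if it reaches the state carrying the bit 1. In that case the entry is removed when the attempt ends.

Each transition to Main has probability $1/4$, so an attempt succeeds with probability $4^{-n}$. Its expected length is bounded independently of $n$, since words grow by one letter per transition. By Wald's identity, the expected time spent on an entry is $O(4^n)$.

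The machine $\mathsf T$ does not halt when all free bits are 0, so a failed attempt has no erasure. A successful attempt has at most one, in a cell $j\ge\kappa(n)$.

The enforcer rests, and punishes forever after any departure from the plan. This defines $\sigma$, which is the same for all $G$ in the ball.

**The beliefs.** All beliefs are correct, with one exception. Suppose the head has just been erased from cell $j$, turning $c'$ into $c''$, and the next state is $\mathrm{Main}_p$. At the last tick before the next block, the other players believe that the enforcer may make a transfer. Its expected value to each Player $i\in\{1,2\}$, relative to resting, is
$$\beta\delta\big(V^i_p(c')-V^i_p(c'')\big),$$
where $V^i_p$ is defined with $\ell^i$. The factor $\beta\delta$ discounts from the next coin opening to this tick.

The difference in parentheses is at most $\gamma^j$ in absolute value. The effects of the four transfers are within $2\rho_m$ of $(\pm1,0)$ and $(0,\pm1)$. So the required pair of values can be attained exactly, with total transfer probability at most $\gamma^j$.

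**Lemma 7.1.** *This is a learning profile with a grain of truth.*

*Proof.* Along any path, the believed transfer probabilities sum to at most $\sum_kk^2\gamma^k<1/2$. Hence the believed distribution is at least $\frac12P_\sigma$.

The enforcer is best-replying, since the others ignore him. For Player $i\in\{1,2\}$, count believed transfers together with outputs, and assign values as follows:

- $V^i_p(c)$ to a Start or Main state carrying $c$;
- $\frac\gamma2\sum_\tau\langle Y^\tau_{p,\xi}(c)\rangle$ to a Check state carrying $c$;
- the value of its remaining outputs to a printer.

By (4.1), these numbers satisfy the one-block recursion for continuation payoffs, conditional on either fork sign. At an erasure, the believed transfer restores exactly the missing amount. The recursion is a contraction, so these bounded numbers are the subjective values.

Player 1 is thus indifferent at every mixed fork. At a fair coin, payoffs depend only on $\tau$, whose distribution neither player can change. Lemma 6.3 applies. □

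*Proof of Theorem 2.3, part 2.* (a) From any date on, a.s. every remaining entry is eventually removed. So play contains infinitely many $n$-strings with $\mathsf M_n$ halting. By Corollary 6.5, the event that any such string occurs is null under every equilibrium.

(b) Consider an attempt with entry $n$, other than the very first attempt. Let $t$ be the date at which the stretch displaying its Start state begins. Under $P_t$, an $n$-string appears within $O(n)$ periods with probability at least $4^{-n}$. Hence $d(P_t,\mathcal E)\ge2^{-Cn}$ for some integer $C$ independent of $n$. It follows that a.s., for all $n$,
$$\mathcal N(2^{Cn})\ge\max\{\psi(n'):n'\le n,\ \mathsf M_{n'}\text{ halts}\}-1.$$
The right side eventually exceeds every computable function [Radó (1962)]. Since $\mathcal N$ is nondecreasing, so does $\mathcal N$.

(c) All entries with $\kappa(n)<k$ are removed in expected time $O(k^34^k)$, which is $O(8^k)$. After that, the believed transfer probabilities sum along any path to at most $\sum_{j\ge k}j^2\gamma^j=O(8^{-k})$. So the true and believed payoffs of any continuation strategy differ by $O(8^{-k})$. Every later continuation of $\sigma$ is therefore an $O(8^{-k})$-equilibrium. Take $8^{-k}$ of order $\varepsilon$. □

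**Remark 7.2.** The example is also a Bayesian equilibrium with a common prior. The bound in Lemma 7.1 holds along every history. By Kuhn's theorem, the believed strategy of the enforcer is thus an equal mixture of his true strategy and another one. As in [Levy (2015)], assign the other strategy to a second type of enforcer whose payoff is constant.

## 8 Proof of Convergence

We prove part 1 of Theorem 2.3. Assume $\mathsf M_m$ halts, and fix any learning profile of $G$. We need two facts about equilibria.

**(E1)** *There are $T_0$ and $\zeta\in(0,1)$ such that every equilibrium with a quiet first period gives probability at least $\zeta$ to some history of length at most $T_0$ that displays a printing state.*

By (R1), a tick occurs within a bounded time with probability bounded away from 0. By Proposition 6.2, a state is then displayed with probability at least $1/2$. From any state, the program reaches a printer or Start within three blocks with probability bounded away from 0. Start is excluded by Corollary 6.5. Finally, there are only finitely many histories of bounded length. We take $T_0$ to be at least the length of a step.

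**(E2)** *After a history displaying a printing state, every near equilibrium plays the next step purely, following the program. In an equilibrium, that step again displays a printing state.*

This is Proposition 6.2 together with Corollary 6.5.

Let $w$ be a finite history and $a$ an action profile. Call $(w,a)$ *firm* if, for the play $P$ of every near equilibrium, $P(w)>0$ and $P(a\mid w)\ge1/2$ imply $P(a\mid w)=1$. By Lemma 6.1, $(\emptyset,\omega)$ is firm. Lemma 10.1 shows that learners eventually respect firm pairs. Almost surely, one of the following two cases applies.

*Case 1: at all late dates, $\omega$ has probability at least $1/2$.* By Lemma 10.1, play is eventually $\omega$ forever, which is an equilibrium path. By (2.1), the one-period probability of $\omega$ tends to 1.

*Case 2: infinitely often, $\omega$ has probability below $1/2$.* Call date $t$ *trapped by $w$* if $w$ has length at most $T_0$ and displays a printing state, $P_t(w)\ge\zeta/2$, and play from $t$ begins with $w$. By (2.1), Lemma 6.1 and (E1), infinitely many dates have conditional probability at least $\zeta/2$ of being trapped. By Lévy's zero-one law, infinitely many dates are trapped.

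Let $t$ be a late date trapped by $w$. By (2.1), $P_t$ is close to an equilibrium play. By (E2), that play follows $w$ surely with one step $w'$, which displays a printing state. So $P_t(w'\mid w)>0.9$.

For each proper prefix $w''$ of $w'$, the history $ww''$ and the next profile of $w'$ form a firm pair, by (E2). Also $P_t(ww'')\ge\zeta/4$. Only finitely many such pairs are possible, so for late $t$ Lemma 10.1 shows that $w'$ is actually played. Date $t+|w|$ is then trapped by $w'$. By induction, play is from then on an infinite run of a printer, which is an equilibrium path.

Let $B_T$ be the event that play from $T$ on is a pure equilibrium path, along which each realised profile has one-period probability above $1/2$. We have shown that $\bigcup_TB_T$ has probability 1. Given the history at a date $t\ge T$, the event $B_T$ contains at most one continuation path. On $B_T$, the conditional probability of that path tends to 1 a.s., by Lévy's law. Its point mass lies in $\mathcal E$. Hence $\inf_{P\in\mathcal E}\|P_t-P\|\to0$ a.s. □

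## 9 Myopic Players

For myopic players we change the definitions in the usual way. In a learning profile, each player best-replies to his one-period forecast at every history of positive probability. The set $\mathcal E$ consists of the plays that use a stage equilibrium at every such history.

For mixed action profiles $x,y$, put $\mathsf H(x,y)=1-\sum_a\sqrt{x[a]\,y[a]}$. Say that profiles $(y_i)$ *support* $x$ if, for every player $i$, we have $y_i^i=x^i$, $x\ll y_i$, and $x^i$ is a best reply to $y_i$. Let $\mathrm{NE}$ be the set of stage equilibria.

**Theorem 9.1.** *With myopic players, $G$ has exact convergence if and only if there is a constant $C$ such that*
$$\min_{z\in\mathrm{NE}}\mathsf H(x,z)\le C\max_i\mathsf H(x,y_i)\quad\text{whenever }(y_i)\text{ support }x.\tag{9.1}$$
*This is an algebraic criterion, so it is decidable for rational payoffs.*

The necessity argument abstracts the mechanism of Levy's example.

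*Proof.* For two plays, call $\sum_h\sqrt{P(h)P'(h)}$, summed over histories of a given length, their *affinity* at that horizon.

Suppose (9.1) fails. Choose supported profiles $x_n$ for which the left side is $\alpha_n>0$ and the maximum on the right is at most $2^{-n}\alpha_n$. Play each $x_n$ in turn for $\lceil1/\alpha_n\rceil$ periods, with its supporting forecasts. Each player's values of $\mathsf H$ sum to at most $\sum_n2^{1-n}$. By [Kakutani (1948)], this is a learning profile.

The affinity of $P_t$ with any equilibrium play shrinks by a factor of at most $1-\alpha_n$ in each period in which $x_n$ is played. It therefore tends to 0 with the horizon, and the two are singular.

Now suppose (9.1) holds, and fix a learning profile. Let $z(h)\in\mathrm{NE}$ minimise $\mathsf H(\sigma(h),\cdot)$, and let $\alpha_t$ be this minimum at date $t$. Absolute continuity implies that each player's forecast errors, measured by $\mathsf H$, are a.s. summable [Shiryaev (1995), Sec. VII.6]. So $\sum_t\alpha_t<\infty$ a.s. By Lévy's law, for each $\varepsilon>0$,
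$$\varepsilon_t:=P_t\Big(\sum_{s\ge t}\alpha_s>\varepsilon\Big)\to0\quad\text{a.s.}$$

From date $t$, let $P\in\mathcal E$ follow $z(\cdot)$. Let $P'$ follow $z(\cdot)$ while the sum of the $\alpha_s$ from $t$, including the current term, is at most $\varepsilon$, and follow $\sigma$ afterwards. By backward induction, the affinity of $P_t$ and $P'$ is at least $1-\varepsilon$ at every horizon. So $\|P_t-P'\|\le\sqrt{2\varepsilon}$.

The switch has $P'$-probability at most $\varepsilon_t+\sqrt{2\varepsilon}$. Hence $\|P_t-P\|\le2\sqrt{2\varepsilon}+\varepsilon_t$, and $\varepsilon$ was arbitrary. □

## 10 Appendix A: A Probabilistic Lemma

**Lemma 10.1.** *Let $(w,a)$ be firm and $\zeta>0$, and fix a learning profile of $G$. A.s. there are only finitely many $t$ such that $P_t(w)\ge\zeta$, $P_t(a\mid w)\ge1/2$, and play from $t$ begins with $w$ followed by a profile other than $a$.*

*Proof.* Consider the dates $s=t+|w|$ for which the two inequalities hold and $w$ has been played. Whether $s$ is such a date is known at $s$. Along these dates the probability of $a$ tends to 1, by (2.1) and firmness.

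Players randomise independently. So at such a date, the probability that exactly one player departs from $a$ is at least half the probability that anyone does. By the conditional Borel–Cantelli lemma, it suffices to rule out infinitely many departures to a fixed profile $a'$ that differs from $a$ only in Player $i$'s action.

Suppose there are infinitely many, on a path where the conclusions of Theorem 2.2 hold. Pass to a subsequence along which $P_t\to P$ and $P_{s+1}\to P'$ in the metric $d$, with $P,P'\in\mathcal E$.

Player $i$'s action at $s$ is subjectively optimal. His forecast gives the others' actions in $a$ probability tending to 1. His subjective continuation payoffs at $s$ and $s+1$ approach the true ones. Writing $v^i$ for expected payoffs in $G$, we obtain
$$v^i\big(P(\cdot\mid w)\big)=r^i(a')+\beta v^i(P').$$

By firmness, $P$ plays $a$ surely after $w$. Modify $P$ by letting Player $i$ depart to $a'$ there with a small positive probability, with continuation $P'$. Both $P$ and $P'$ satisfy (N1) and (N2) with tolerance $\eta/2$, and by the last equation so does the new action. So the modified profile is a near equilibrium if that probability is small enough. This contradicts firmness. □

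## 11 Appendix B: Proofs from Section 6

Throughout, payoffs are those of $G_m$.

*Proof of Lemma 6.1.* The enforcer's value is at least $-\eta$ by (N2). By (N1), he rests.

*The referees.* A referee's value is at least $-M-\eta$ by (N2). Suppose she passes with positive probability, and let $\alpha$ be the probability that another referee objects. By (N1),
$$-M-2\eta\le R_1-H\alpha+\frac{\beta(M+R_1)}{1-\beta}.$$
For large $H$ this gives $\alpha\le\eta/(M+R_1)$. Every other referee then passes with positive probability too, and the same bound applies to each. So at every history either all referees object surely, or each objects with probability at most $\eta/(M+R_1)$. Call histories of the second kind *calm*.

A referee's expected stage payoff is thus always at most $R_1+\eta$, so her value is at most $(R_1+1)/(1-\beta)$. At a calm history, (N2) applied to objecting gives
$$v\ge g\cdot\pi-3\eta.\tag{11.1}$$
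At other histories her stage payoff is 0. Hence $v\ge-R_1-3$ everywhere.

If she objected with positive probability at a calm history, that action would yield at least $\frac34(M-R_1)-R_1-3$. For large $M$ this contradicts (N1). So nobody objects at calm histories. Her value is then $f\cdot\mu$, and (11.1) is her rule up to $3\eta$.

*Players 1 and 2.* When all referees object, an action other than the default yields at most $-H+U/(1-\beta)$, while $v\ge-M-\eta$. So $\omega$ is played.

At a calm history, $\mu(\text{mismatches})\le3\eta$. Hence both players put probability at least $1-3\eta$ on the same mode, and $v\ge-U/(1-\beta)-3\eta W$. An action outside that mode yields at most $-(1-3\eta)W+U/(1-\beta)$. By (N1) and the choice of $W$, it is not used. □

*Proof of Proposition 6.2.* By Lemma 6.1, Player $i\in\{1,2\}$ has value $v^i=u^i\cdot\mu$ at every history. Call a history that immediately follows tick $z-1$ a *$z$-history*.

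**Step 1: the clock.** At every history $\mu(\text{tick }z)\le\nu+3\eta$. This is (R1) at quiet histories, and follows by discounting at the others. So $\mu(\text{tick }z)\le\beta(\nu+3\eta)$ wherever tick $z$ is not being played.

Consider a $z$-history, and apply (R1) and (R2) at the preceding tick. The history is quiet, since otherwise $\mu(\Omega)$ would fall short there by at least $\beta$. Its tick coordinates of $\mu$ are within $O(\eta)$ of their values under the program. These are at most $\beta\nu<1$, so no tick is being played. Also $\mu(\text{tick }z)=\beta\nu+O(\eta)$.

It follows that tick $z$ comes next with probability $1-O(\eta)$, and that the inequalities of (R3) hold up to $O(\eta)$. By [Hoffman (1952)], the pair (balance vector, $\pi$) is within $O(\eta)$ of a convex combination of elements of $\mathcal L_z$. In particular, the current mode is one that the program uses at $z$. We also obtain:

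> **(F)** If some balances are within $O(\eta)$ of endpoints of their ranges, the combination puts weight $1-O(\eta)$ on elements of $\mathcal L_z$ that have those endpoints.

**Step 2: rare actions.** At tick $z$, we have $|v^i-\Lambda_z|\le R+O(\eta)$. At a history where no tick is played, $v^i\le(1-\beta)R+\beta\sup v^i$. Hence $\sup v^i\le\Lambda_0+Z\Gamma+R+1$. By the choice of $\Lambda_z$ and $\Gamma$, the value at tick $z$ differs by at least $(2R+1)/\beta$ from the value at any history where tick $z$ is not played. This implies:

> **(P)** Suppose that at a $z$-history an outcome $o$ has probability $1-O(\sqrt\eta)$. Let $o'$ have positive probability and differ from $o$ only in Player $i$'s action. Then both give Player $i$ the same payoff up to $O(\sqrt\eta)$, and both are followed by tick $z$.

The payoffs agree by (N1). Tick $z$ follows $o$ by Step 1. It follows $o'$ because the two stage payoffs differ by at most $2R$.

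**Step 3: only talk openings can be mixed.** The only other $z$-histories whose mode has several outcomes are the closing periods of the talk track. Consider one, in round $l$.

Take an outcome followed by tick $z$, and apply (R3) at the next working period. Discounted to the present, Player $i$'s later signs contribute at most
$$\chi\sum_{l'\in S,\ l'>l}\theta^{l'-l}+O(\eta)$$
in absolute value to his balance. His current sign contributes $\pm\chi$. The $\varphi$-part of his payoff is at most $R_0$ in absolute value, and the tick part is fixed up to $O(\eta)$. By (5.1), among outcomes followed by tick $z$, those in which he picks $+$ pay at least $2-O(\eta)$ more than those in which he picks $-$.

If both his signs had probability at least $\sqrt\eta$, each would be followed by tick $z$ with conditional probability $1-O(\sqrt\eta)$, contrary to (N1). So one outcome has probability $1-O(\sqrt\eta)$. By (P), it has probability 1.

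Consequently, after any tick, play is deterministic and keeps to the clock until the next talk opening.

**Step 4: displays.** When a swap of the second memory opens in round 2, its balance is $O(\eta)$, by (R3). Just afterwards it is therefore within $O(\eta)$ of the endpoint belonging to its opening sign. By (F), each closing period in that step has the opposite sign, so the balance stays within $O(\eta)$ of that endpoint.

At the next talk opening, (F) shows that the signs spell a state $q$, and that $\pi$ is within $O(\eta)$ of the distribution prescribed by $q$. Together with Step 1, this proves part 1. These estimates use only the displayed stretch, so errors do not accumulate from step to step.

**Step 5: prescribed outcomes.** Let the history display $q$, and let $o$ lie in the prescribed support. It has probability at least $1/5$, so the next tick follows it, and the rest of the step is deterministic.

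Let $b^i(o)$ be the discounted sum of $s^i$ over this step. By (4.2), it is 0 if Player $i$ closes his swap correctly. Otherwise it has his opening sign, and $|b^i(o)|\ge2\chi\theta^L$.

His balance is $O(\eta)$ at this talk opening and at the next. So his payoff after $o$ differs from $v^i+Qb^i(o)$ by at most $2R_0+O(\eta)$. Given his own action, $o$ has probability at least $1/3$, and all prescribed outcomes with that action have $b^i$ of the same weak sign. By (5.1), a nonzero $b^i(o)$ would move the payoff of that action at least $2-O(\eta)$ away from $v^i$. By (N1), $b^i(o)=0$.

The balances of the second memory are within $O(\eta)$ of endpoints before the opening. Afterwards, with probability $1-O(\eta)$, they lie in their ranges up to $O(\eta)$. Since $o$ has probability at least $1/5$, they remain within $O(\eta)$ of the same endpoints after $o$.

Thus all balances after $o$ are within $O(\eta)$ of their values under the program. Now proceed through the step period by period. By (F), the pure outcome played is one that the program permits, given the open swaps. The balances then change as they do under the program. So the whole step follows the program.

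**Step 6: no other outcomes.** It remains to show that when $q$ prescribes a single outcome $o$, no other action is used. Otherwise (P) gives an outcome $o'$, differing in Player $i$'s action, that is followed by the next tick and pays him the same as $o$ up to $O(\sqrt\eta)$. By (5.1), $b^i(o')=0$. So the $\varphi$-parts of the two payoffs agree up to $O(\sqrt\eta)$.

At a coin opening, consider any outcome followed by the next tick. The $\varphi$-payoff from everything except that step's talk track is, in absolute value, at most
$$\frac1{99}+\frac{3\delta}{1-\delta}+O(\eta)<\frac14.\tag{11.2}$$
Here we use that play leaves the clock with probability $O(\eta)$ per period.

*Coin step.* After $o$, the talk track contributes $2\tau$. After $o'$, it contributes $-\tau$ plus a number in $[-1,1]$. These differ by at least 2, which contradicts (11.2).

*Fork step.* Here $o=+$, and the step ends by displaying a printing state, whose coin is pure. After $o'=-$, the talk swap is closed correctly, and it is still open at the start of round 3. At that point its balance and those of the second memory are within $O(\eta)$ of endpoints. By (F), the state being displayed is one that can follow fork sign $-$. Such a state prescribes a fair coin.

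Fork steps have fixed data, so they contribute the same $\varphi$-payoff after $o$ and $o'$. By Steps 4 and 5, the talk track of the ensuing coin step contributes $\pm2$ after $o$, and $O(\eta)$ in expectation after $o'$. By (11.2), the two $\varphi$-payoffs differ by at least $\delta$. For small $\eta$ this is a contradiction. □

## References

[Andrade et al. (2022)] G. P. Andrade, R. Frongillo and G. Piliouras, No-Regret Learning in Games is Turing Complete, arXiv:2202.11871.

[Aumann and Maschler (1995)] *Repeated Games with Incomplete Information*, with R. E. Stearns, MIT Press.

[Blackwell and Dubins (1962)] Merging of Opinions with Increasing Information, *Ann. Math. Statist.*, 33, 882–886.

[Foster and Young (2001)] On the Impossibility of Predicting the Behavior of Rational Agents, *Proc. Nat. Acad. Sci.*, 98, 12848–12853.

[Fudenberg and Maskin (1991)] On the Dispensability of Public Randomization in Discounted Repeated Games, *J. Econ. Theory*, 53, 428–438.

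[Hirota (2026)] When Basin Probabilities Become Noncomputable in Replicator Dynamics, arXiv:2612.02944.

[Hoffman (1952)] On Approximate Solutions of Systems of Linear Inequalities, *J. Res. Nat. Bur. Standards*, 49, 263–265.

[Jeż and Okhotin (2010)] Conjunctive Grammars over a Unary Alphabet: Undecidability and Unbounded Growth, *Theory Comput. Syst.*, 46, 27–58.

[Jordan (1995)] Bayesian Learning in Repeated Games, *Games Econ. Behav.*, 9, 8–20.

[Kakutani (1948)] On Equivalence of Infinite Product Measures, *Ann. Math.*, 49, 214–224.

[Kalai and Lehrer (1993)] Rational Learning Leads to Nash Equilibrium, *Econometrica*, 61, 1019–1045.

[Levy (2015)] Limits to Rational Learning, *J. Econ. Theory*, 160, 1–23; Oxford Economics Discussion Paper 731 (2014).

[Nachbar (1997)] Prediction, Optimization, and Learning in Repeated Games, *Econometrica*, 65, 275–309.

[Nachbar and Zame (1996)] Non-Computable Strategies and Discounted Repeated Games, *Econ. Theory*, 8, 103–122.

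[Norman (2022)] The Possibility of Bayesian Learning in Repeated Games, *Games Econ. Behav.*, 136.

[Parry (1960)] On the β-Expansions of Real Numbers, *Acta Math. Acad. Sci. Hungar.*, 11, 401–416.

[Radó (1962)] On Non-Computable Functions, *Bell System Tech. J.*, 41, 877–884.

[Sandroni (1998)] Necessary and Sufficient Conditions for Convergence to Nash Equilibrium: The Almost Absolute Continuity Hypothesis, *Games Econ. Behav.*, 22, 121–147.

[Sandroni and Smorodinsky (1999)] The Speed of Rational Learning, *Int. J. Game Theory*, 28, 199–210.

[Shiryaev (1995)] *Probability*, 2nd ed., Springer.

[Tarski (1951)] *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

[Ummels and Wojtczak (2011)] The Complexity of Nash Equilibria in Limit-Average Games, arXiv:1109.6220.
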